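# How Many Local Minimizers Does MAML Have? Sharp Growth Rates With and Without Sharpness-Aware Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The loss landscape of model-agnostic meta learning (MAML) is believed to have many more local minimizers than that of empirical risk minimization. This belief motivated the sharpness-aware method Sharp-MAML. We count the local minimizers of a fixed depth as a function of the number $K$ of inner steps. Let $d$ be the dimension, $\ell$ the smoothness constant and $\beta<2/\ell$ the inner step size. For losses with Lipschitz derivatives up to order $r$, the count is at most $(1+\beta\ell)^{dK/r+o(K)}$, and this exponent is optimal. For analytic losses with nondegenerate stationary points and bounded inner iterates, the count is at most polynomial. Under a Lipschitz Hessian, outer sharpness-aware minimization lowers the optimal exponent only from $d/2$ to $(d-1)/2$. At either level, sharpness-aware minimization can also turn a landscape with one local minimizer into one with exponentially many.

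## 1 Introduction

MAML (Finn et al., 2017) scores an initialization by the loss reached after a few gradient steps on each task. Its objective therefore composes a loss with an iterated map, and can be more rugged than the objective of empirical risk minimization (ERM).

Abbas et al. (2022) built Sharp-MAML on this observation. They showed, for one task and one inner step, that every local minimizer of ERM is also one of MAML, and their plots display many further ones. They then applied sharpness-aware minimization (SAM; Foret et al., 2021) to the outer level, the inner level, or both. Their lemma does not bound the surplus, and it does not cover the several tasks and several inner steps of their experiments. This leads to the following question.

> **How many local minimizers can the inner loop of MAML create, and how many does SAM remove?**

We count minimizers separated by barriers of a fixed height $\delta$. Write $\Lambda=1+\beta\ell$. The Lipschitz constant of the objective gives the bound $O(\Lambda^{dK})$, and we know of no better one in the literature. Our answers are as follows.

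| Objective | Task losses | Number of deep local minimizers |
|---|---|---|
| MAML | Lipschitz derivatives up to order $r$ | at most $\Lambda^{dK/r+o(K)}$, optimal exponent |
| MAML | analytic, bounded iterates | at most $\exp(C\sqrt K\log K)$ |
| MAML | analytic, nondegenerate, bounded iterates | at most $K^C$ |
| Sharp-MAML$_{\rm up}$ | Lipschitz Hessian | at most $C\Lambda^{(d-1)K/2}$, optimal exponent |
| Sharp-MAML$_{\rm low}$ | an analytic loss with one stationary point | at least $e^{cK}$ |

### 1.1 Our contributions

**(C1) The exact growth exponent of MAML.** We prove that the worst-case exponent is $(d/r)\log\Lambda$. The lower bound uses tasks that do not depend on $K$. It holds for arbitrarily small step sizes, where no task on its own gains a single minimizer.

**(C2) Far fewer minimizers for analytic losses.** We prove a stretched-exponential bound for analytic losses, and a polynomial bound in the nondegenerate case. These hold even though the meta-gradient can still be exponentially large.

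**(C3) The effect of SAM at each level.** We find the exact exponent of Sharp-MAML$_{\rm up}$ under the smoothness assumption of Abbas et al. It does not depend on the perturbation radius. We also show that the bounds in (C2) fail for Sharp-MAML$_{\rm low}$.

### 1.2 Technical challenges

The usual source of exponential growth in an iterated map is a horseshoe, which folds a region over itself repeatedly. Gradient descent with a stable step has no horseshoe, because the loss decreases. With a small step it is even invertible, and a single wrinkled basin boundary supplies only $d-1$ oscillating directions. To reach $d$, we unroll a horseshoe along a descending chain of saddles. Each task then cuts a cube into sheets, and sheets from different tasks cross.

For analytic losses, an argument that loses a constant factor per fixed block of steps cannot give a polynomial bound. We instead parametrize long pieces of an orbit by mixed boundary data, and count the solutions of one polynomial system.

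### 1.3 Related work

Three lines of work are closest to ours.

**Landscapes of MAML.** Molybog and Lavaei (2020) show that a single task passes a benign landscape to MAML when the step is small, and that several tasks can create spurious minima. Ji et al. (2022) bound the smoothness of the multi-step objective by powers of $\Lambda^K$, and take $\beta=O(1/(K\ell))$. Metz et al. (2019) observe increasingly rough objectives as the unrolling gets longer. These works give no growth rate for the number of minimizers.

**Coarse counts and smooth dynamics.** Our count comes from persistent homology. Cohen-Steiner et al. (2010) bound it through the Lipschitz constant, and Buhovsky et al. (2022) through Sobolev norms. Combined with the chain-rule bound $O(\Lambda^{jK})$ on the $j$-th derivative, both give $O(\Lambda^{dK})$.

Theorem 1 applies the method of Yomdin (1987) and Gromov (1987). Çineli et al. (2021) used Yomdin's theorem to bound the growth of Floer barcodes. Oscillations of width $\eta$ and height $\eta^r$ are the classical way to show sharpness in that theory; see Margulis's example in Yomdin (1987) and the horseshoes of Buzzi (2014). Chains of saddles appear in Du et al. (2017). Our lower bound combines these two devices within gradient descent.

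**Sharpness-aware minimization.** Bartlett et al. (2023) show that SAM on a convex quadratic typically approaches a two-cycle. Park et al. (2025) show that SAM can stall at points that are not stationary. We study the number of minimizers that SAM induces in the meta-objective. The exponent $(d-1)/2$ also occurs in Fu's (1985) theorem on critical values of distance functions, and our upper bound rests on the same exterior-ball geometry.

## 2 Preliminaries and Motivations

This section defines the objectives and treats the one case in which nothing new appears.

### 2.1 Problem formulation of multi-step MAML

Task $m\in\{1,\dots,M\}$ has a training loss $L_m$ and a validation loss $V_m$ on $\mathbb R^d$. The inner step and the $K$-step objective are
$$G_m(x)=x-\beta\nabla L_m(x),\qquad F_K(\theta)=\frac1M\sum_{m=1}^M V_m\big(G_m^K(\theta)\big).$$
When $V_m=L_m$, the function $F_0$ is the ERM objective. We count minimizers in $\Theta=[-1,1]^d$. The inner iterates are unconstrained.

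### 2.2 One task with a small step has no new minimizers

The following observation is close to Theorem 1 of Molybog and Lavaei (2020).

**Lemma 1.** *Suppose $L_m$ is $C^2$ and $\nabla^2L_m\preceq sI$ with $s<1/\beta$. Then $G_m^K$ maps the local minimizers of $V_m\circ G_m^K$ on $\mathbb R^d$ bijectively onto those of $V_m$.*

Indeed, $G_m$ is the gradient of the strongly convex function $\frac12|x|^2-\beta L_m(x)$, so it is a diffeomorphism of $\mathbb R^d$. Any surplus must come from larger steps, from several tasks, or from SAM.

### 2.3 Sharpness-aware objectives

Fix a radius $\alpha>0$. The $K$-step objectives of Sharp-MAML$_{\rm up}$ and Sharp-MAML$_{\rm low}$ are
$$F_K^{\rm up}(\theta)=\max_{|\epsilon|\le\alpha}F_K(\theta+\epsilon),\qquad F_K^{\rm low}=\frac1M\sum_m V_m\circ S_m^K,$$
where
$$S_m(x)=x-\beta\nabla L_m\Big(x+\alpha\frac{\nabla L_m(x)}{|\nabla L_m(x)|}\Big).$$
At a stationary point, any unit vector may replace the normalized gradient.

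## 3 Counting Deep Local Minimizers

A smooth function can have infinitely many shallow minimizers, so we fix a depth.

**Definition 1.** Let $F$ be continuous on $\Theta$. A subset of $\Theta$ is *$\delta$-separated* if every path in $\Theta$ between two of its points $\theta\ne\theta'$ reaches a value of at least $\max\{F(\theta),F(\theta')\}+\delta$. Let $N_\delta(F)$ be the largest size of such a set.

Each point $\theta$ can be replaced by a minimizer of $F$ on its component of $\{F<F(\theta)+\delta\}$, and separation is preserved. Thus $N_\delta$ counts local minimizers on $\Theta$. We use two immediate facts.

- **(N1)** If $n$ path-connected subsets of $\Theta$ cover it, and $F$ oscillates by less than $\delta$ on each, then $N_\delta(F)\le n$.
- **(N2)** If $\Theta$ contains $n$ disjoint open sets, each having a point with $F\le a$ and a boundary on which $F\ge a+\delta$, then $N_\delta(F)\ge n$.

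Our question now has three parts.

**Q1.** *How fast can $N_\delta(F_K)$ grow when the inner loop is stable?*

**Q2.** *Is the growth slower for analytic losses?*

**Q3.** *Are $N_\delta(F_K^{\rm up})$ and $N_\delta(F_K^{\rm low})$ smaller than $N_\delta(F_K)$?*

## 4 Theoretical Analysis

Constants $c,C>0$ may depend on everything except $K$, unless stated otherwise.

**Assumption 1 (Smoothness of order $r\ge2$).** Each $L_m$ is nonnegative, $\nabla L_m$ is $\ell$-Lipschitz, and $\nabla^jL_m$ is Lipschitz for $2\le j\le r$. Each $V_m$ is bounded and Lipschitz.

**Assumption 2 (Stable inner step).** $0<\beta\ell<2$.

The case $r=2$ is the smoothness that Abbas et al. require of the training losses.

### 4.1 Analysis for smooth losses

The next two theorems answer Q1. They are proved in Appendices A and B.

**Theorem 1.** *Under Assumptions 1–2, for every $\delta>0$,*
$$\limsup_{K\to\infty}\frac1K\log N_\delta(F_K)\le\frac dr\log(1+\beta\ell).$$

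**Theorem 2.** *Fix an integer $r\ge2$ and $\beta,\ell,\varepsilon>0$. Suppose that one of the following holds:*

*(a) $d\ge2$ and $M\ge3$, or $d$ is even and $M=2$;*

*(b) $\beta\ell>1$, with any $d,M\ge1$.*

*Then there are $\delta>0$ and tasks satisfying Assumption 1, with $V_m=L_m$, such that for all large $K$,*
$$N_\delta(F_K)\ge(1+\beta\ell)^{(d/r-\varepsilon)K}.$$
*In case (a), every task satisfies the hypothesis of Lemma 1.*

Under a Lipschitz Hessian, the worst case is thus the square root of the Lipschitz bound, on the exponential scale. A single task has a threshold: it gains no minimizers when $\beta\ell<1$, and can approach the full exponent when $1<\beta\ell<2$. With three tasks and $d\ge2$ there is no such threshold.

### 4.2 Analysis for analytic losses

The next theorem answers Q2 and is proved in Appendix C.

**Theorem 3.** *Let Assumptions 1–2 hold. Suppose the $L_m$ are real analytic and the inner iterates started in $\Theta$ stay in a bounded set. Fix $\delta>0$. Then for $K\ge2$:*

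*(a) $N_\delta(F_K)\le\exp(C\sqrt K\log K)$;*

*(b) if every stationary point of every $L_m$ has a nonsingular Hessian, then $N_\delta(F_K)\le K^C$.*

The iterates are bounded whenever the $L_m$ are coercive. Part (b) allows saddles and requires no transversality between their stable and unstable manifolds. In part (a), analyticity cannot be weakened to infinite differentiability (Appendix B.5).

### 4.3 Analysis of Sharp-MAML

The last two theorems answer Q3 and are proved in Appendix D.

**Theorem 4 (Outer SAM).** *Fix $\alpha,\beta,\ell>0$.*

*(a) Under Assumption 1, $N_\delta(F_K^{\rm up})\le C(1+\beta\ell)^{(d-1)K/2}$ for every $\delta>0$.*

*(b) Let $d\ge2$ and $\varepsilon>0$. There are $\delta>0$ and a single task with $V=L$, satisfying Assumption 1 with $r=2$, such that $F_K$ has exactly one local minimizer on $\mathbb R^d$ for every $K$, while for all large $K$,*
$$N_\delta(F_K^{\rm up})\ge(1+\beta\ell)^{((d-1)/2-\varepsilon)K}.$$

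**Theorem 5 (Inner SAM).** *Fix $d\ge1$ and $\alpha,\beta,\ell>0$. Take one task with*
$$V(x)=L(x)=\ell\sigma^2\big(1-e^{-|x|^2/(2\sigma^2)}\big).$$
*If $\sigma$ is small enough, then $F_K^{\rm low}$ is continuous, and there are $\delta,c>0$ such that $N_\delta(F_K^{\rm low})\ge e^{cK}$ for all large $K$.*

**SAM can create minimizers.** In Theorem 4(b), a valley of width about $2\alpha$ has finely wrinkled walls, and the perturbation ball fits into exponentially many separate pockets. In Theorem 5, the loss is analytic and $\ell$-smooth, with a single stationary point. Plain MAML has one local minimizer when $\beta\ell<1$, but the normalized ascent makes the inner loop chaotic.

## 5 Conclusions

The number of deep minimizers of MAML is governed by the smoothness of the tasks. Its worst-case exponent is $(d/r)\log(1+\beta\ell)$, and it is at most polynomial for nondegenerate analytic losses with bounded iterates. For $r=2$, outer SAM removes exactly one dimension from the exponent.

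These results concern the worst case, with $d$ and $M$ fixed and $K$ large. They say nothing about generalization or about which minimizers an algorithm visits. We have not determined the exponent for two tasks in odd dimension $d\ge3$ when $\beta\ell\le1$, or that of Sharp-MAML$_{\rm up}$ when $r>2$. We also do not know whether Theorem 3(b) holds without nondegeneracy.

# Supplementary Material

## A Proof of Theorem 1

We stack the tasks. On $\mathbb R^{\bar d}$, with $\bar d=Md$, let $\mathbf L$ be the sum of the $L_m$ over the $M$ blocks, and let $\mathbf G=\mathrm{id}-\beta\nabla\mathbf L$. Put $x_0(\theta)=(\theta,\dots,\theta)$ and $x_k=\mathbf G^k(x_0)$. The map $\mathbf G$ is $\Lambda$-Lipschitz, and $F_K$ is a fixed Lipschitz function of $x_K$.

With $s_k=|x_{k+1}-x_k|$, smoothness gives
$$(1/\beta-\ell/2)\,s_k^2\le \mathbf L(x_k)-\mathbf L(x_{k+1})\le(1/\beta+\ell/2)\,s_k^2.\tag{1}$$
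By Cauchy–Schwarz, $\sum_{k<K}s_k\le C\sqrt K$ uniformly on $\Theta$.

Call a $C^r$ map on $(0,1)^d$ *tame* if its partial derivatives of orders $1,\dots,r$ are bounded by 1. We use the following result.

**Algebraic lemma** (Gromov, 1987; Burguet, 2008). *Let $P:\mathbb R^d\to\mathbb R^{\bar d}$ be a polynomial map of degree less than $r$. Then $\{t\in(0,1)^d:|P(t)|\le2\}$ is covered by the images of at most $C(d,\bar d,r)$ tame maps $\phi:(0,1)^d\to(0,1)^d$ for which $P\circ\phi$ is tame.*

It has a standard consequence.

**Lemma 2.** *Let $g:(0,1)^d\to\mathbb R^{\bar d}$ be $C^r$, with $r$-th derivatives bounded by $A\ge1$. Then $\{|g|\le1\}$ is covered by the images of at most $C(d,\bar d,r)A^{d/r}$ tame maps $\phi$ for which $g\circ\phi$ is tame.*

*Proof.* Cover the domain by $CA^{d/r}$ open subcubes of side $cA^{-1/r}$, and rescale each to $(0,1)^d$. On each, $g=P+e$, where $P$ is a Taylor polynomial of degree $r-1$, and $e$ is tame with $|e|\le1$. Hence $\{|g|\le1\}\subset\{|P|\le2\}$. Apply the algebraic lemma to $P$. The derivatives of $g\circ\phi=P\circ\phi+e\circ\phi$ are bounded by a constant, and a bounded further subdivision makes them at most 1. ∎

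We will cover $\Theta$ by path-connected sets on which $F_K$ oscillates by at most $\delta/2$. Our bound on their number depends on the losses only through their Lipschitz constants and an upper bound for the $L_m$ on $\Theta$. Mollification preserves these bounds and, for fixed $K$, changes $F_K$ arbitrarily little. We may therefore assume that the $L_m$ are smooth.

**Step 1: there are few coarse orbits.** Fix $\mu\in(0,1)$ and a grid in $\mathbb R^{\bar d}$ of covering radius $\mu/2$. Let $p_0$ be a grid point nearest to $x_0$. Keep $p_k=p_{k-1}$ if $|x_k-p_{k-1}|\le\mu$, and otherwise reset $p_k$ to a grid point nearest to $x_k$.

The orbit travels at least $\mu/2$ between resets, so there are at most $C\sqrt K/\mu$ resets. Each is specified by a time and one of $(C\sqrt K/\mu)^{\bar d}$ grid points. Thus only $e^{o(K)}$ sequences $(p_0,\dots,p_K)$ occur.

**Step 2: covering one coarse orbit.** Fix a block length $b$. Choose $\mu$ so that $\mu^{j-1}\|D^j\mathbf G^b\|_\infty\le\Lambda^b$ for $1\le j\le r$. Fix a sequence $(p_k)$, and let $E\subset\Theta$ be the set of points that produce it. Put $\sigma_i=(x_{ib}-p_{ib})/\mu$. Then $|\sigma_i|\le1$ on $E$, and $\sigma_{i+1}=\Phi_i\circ\sigma_i$, where
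$$\Phi_i(v)=\big(\mathbf G^b(p_{ib}+\mu v)-p_{(i+1)b}\big)/\mu .$$
The derivatives of $\Phi_i$ of orders $1,\dots,r$ are bounded by $\Lambda^b$.

We claim that for $ib\le K$, the set $E$ is covered by the images of at most $C_b(C_1\Lambda^{bd/r})^i$ maps $\psi:(0,1)^d\to\Theta$ of class $C^r$ with $\sigma_i\circ\psi$ tame. Here $C_1$ depends only on $d,\bar d,r$.

For $i=0$, use affine maps onto the open cells, of all dimensions, of a fine cubical subdivision of $\Theta$. For the inductive step, the higher chain rule is linear in the derivatives of the outer map. The $r$-th derivatives of $g=\Phi_i\circ(\sigma_i\circ\psi)$ are therefore at most $C(d,\bar d,r)\Lambda^b$. Apply Lemma 2 to $g$, and replace $\psi$ by the maps $\psi\circ\phi$. This proves the claim.

**Step 3: conclusion.** Take $i=\lfloor K/b\rfloor$. Each $F_K\circ\psi$ has a Lipschitz constant independent of $K$, so a bounded subdivision brings its oscillation below $\delta/2$. By (N1),
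$$\limsup_K\frac1K\log N_\delta(F_K)\le\frac dr\log\Lambda+\frac{\log C_1}{b}.$$
Letting $b\to\infty$ completes the proof. ∎

## B Proof of Theorem 2

Fix $u\in(0,\ell)$, and put
$$\lambda=1+\beta u,\qquad s=u/\lambda,\qquad a_n=n\lambda^{-n},\qquad \eta_n=a_n^{1/r}.$$
Then $1-\beta s=1/\lambda$ and $s<\min\{\ell,1/\beta\}$. Let $\chi:\mathbb R\to[0,1]$ be smooth and even, equal to 1 on $[-\frac12,\frac12]$ and to 0 outside $(-1,1)$.

A *bump of generation $n$* is a function $\pm a_n\eta_nW((\cdot-z)/\eta_n)$, where $W$ is a fixed smooth function with compact support. Its $j$-th derivatives are $O(\eta_n^{r+1-j})$. We add finitely many bumps of each generation $n\ge n_0$, all with disjoint supports. The sum converges in $C^r$. Its $r$-th derivative is Lipschitz, since the partial sums have uniformly bounded derivatives of order $r+1$. Its $C^2$ norm tends to zero as $n_0\to\infty$. We always take $n_0$ large.

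### B.1 A staircase of saddles

Fix $J\ge1$. Let $e_j=(1,0)$ for even $j$ and $e_j=(0,1)$ for odd $j$. Put $p_0=0$ and $p_{j+1}=p_j+e_j$ for $0\le j\le J$. Edge $j$ is the segment $[p_j,p_{j+1}]$. At $p_j$ we use coordinates $z=p_j+te_j+ve_{j+1}$.

**Lemma 3.** *There are $\rho\in(0,1/4)$ and a smooth $L^0\ge0$ on $\mathbb R^2$, constant outside a compact set, with the following properties. Write $G^0=\mathrm{id}-\beta\nabla L^0$.*

1. *The eigenvalues of $\nabla^2L^0$ lie in a compact subinterval of $(-\ell,\min\{\ell,1/\beta\})$.*
2. *For $j\le J$, on the square $|t|,|v|\le\rho$ at $p_j$, we have $L^0=L^0(p_j)-\frac u2t^2+\frac s2v^2$. Hence $G^0(t,v)=(\lambda t,v/\lambda)$ there.*
3. *$G^0$ preserves each edge, and interior points of edge $j$ converge monotonically to $p_{j+1}$. Along the edges, $DG^0$ is diagonal with positive entries.*
4. *$L^0(p_{J+1})=0$, and $L^0>0$ on the rest of the edges.*

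*Proof.* For $j\le J$, let $U_j=c_j-\frac u2t^2+\frac s2v^2$, where $c_j=(J+1-j)C$ and $C$ is large. Let $U_{J+1}=\frac s2|z-p_{J+1}|^2$. Near edge $j$, put
$$U=(1-\zeta(t))U_j+\zeta(t)U_{j+1},$$
where $\zeta$ rises smoothly and monotonically from 0 to 1 on $[\frac13,\frac23]$. This function is even in $v$. For $0<t<1$,
$$\partial_tU(t,0)=-(1-\zeta)ut-\zeta s(1-t)+\zeta'(U_{j+1}-U_j)<0.$$
Using a cutoff, extend $U$ to a smooth nonnegative function that is constant far away.

Choose $\kappa>0$ small, and then $\rho_0$ small. Take a smooth $\omega:[0,\infty)\to[\kappa,1]$ that equals 1 near 0, equals $\kappa$ on $[\rho_0/2,\infty)$, and satisfies $|y\omega'(y)|+|y^2\omega''(y)|\le\kappa$. A slowly varying function of $\log y$ will do. Within distance $\rho_0$ of $p_j$, for $j\le J$, set
$$L^0=\kappa c_j+\omega(|z-p_j|)(U_j-c_j).$$
Elsewhere set $L^0=\kappa U$.

The Hessian is $\omega\,\mathrm{diag}(-u,s)+O(\kappa)$ in these discs and $O(\kappa)$ outside them. This gives property 1, and property 2 holds for small $\rho$. The reflection symmetry across each edge is preserved. So is the strict decrease along it, because $(y^2\omega)'>0$. Since $DG^0\succ0$, the map $G^0$ is increasing along each edge and fixes its endpoints. Properties 3 and 4 follow. ∎

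### B.2 Folding along the staircase

Fix a compact interval $I\subset(\rho/\lambda,\rho)$ and disjoint subintervals $I_n$ of length $c/n^2$. In $I_n$, choose points $t_1<\dots<t_{2\nu_n}$ at least $3\eta_n$ from each other and from its endpoints, with
$$\nu_n\ge c/(n^2\eta_n)=\lambda^{n/r-o(n)}.$$
On every edge $j<J$, and for every $n\ge n_0$, add the bumps
$$(-1)^ia_n\,v\,\chi\big((t-t_i)/\eta_n\big)\chi(v/\eta_n).$$
Call the resulting loss $L$ and its gradient step $G$. It is bounded, Lipschitz and nonnegative, has the smoothness in Assumption 1, and retains property 1. In particular, $G$ never increases $L$.

For large $n$, let $R_j$ be the rectangle $0\le t\le\rho\lambda^{-n}$, $|v|\le\rho$ at $p_j$. A path *crosses* $R_j$ if it lies in $R_j$ and joins the sides $t=0$ and $t=\rho\lambda^{-n}$, in either direction. Choose $k_0\ge1$ so that, for every $j<J$, the map $(G^0)^{k_0}$ sends $I\times\{0\}$ on edge $j$ into the open square at $p_{j+1}$.

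**Lemma 4.** *For large $n$ and $j<J$, every path crossing $R_j$ has $\nu_n$ disjoint subpaths whose images under $G^{n+k_0}$ cross $R_{j+1}$.*

*Proof.* For each $i\le\nu_n$, some subpath lies in the strip $t_{2i-1}\le\lambda^nt\le t_{2i}$ and joins its two sides. These subpaths are disjoint.

At times $0,\dots,n-1$, such a subpath has $t<\rho/\lambda$, so it meets no bump and moves linearly. At time $n$ it has $t\in I_n$ and $|v|\le\rho\lambda^{-n}=o(a_n)$. Its two endpoints lie where the cutoffs of two bumps of opposite signs equal 1. After the next step, $v=O(a_n)$ along the whole subpath. At the endpoints, $v=\pm\beta a_n(1+o(1))$, with opposite signs.

For the remaining $k_0-1$ steps, the subpath stays within $O(a_n)$ of the part $t>\rho$ of edge $j$, and so avoids all bumps. By property 3, these steps multiply $v$ by a factor between two positive constants. The image lies in the square at $p_{j+1}$, where the old coordinate $v$ is the new coordinate $t$. This coordinate takes a negative value and a value of at least $ca_n>\rho\lambda^{-n}$. Hence part of the image crosses $R_{j+1}$. ∎

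Let $H=L(p_J)>0$, and consider a path crossing $R_J$. The orbit of its endpoint with $t=0$ satisfies $L\ge H$ forever. The other endpoint reaches $(\rho,o(1))$ after $n$ steps. By properties 3 and 4, it satisfies $L\le H/(2d)$ after a further $k_1$ steps and from then on, where $k_1$ does not depend on $n$.

Given a large $K$, take the largest $n$ with $(J+1)n+Jk_0+k_1\le K$. Applying Lemma 4 repeatedly gives the following.

**(∗)** *Every path crossing $R_0$ has $\nu_n^J$ disjoint subpaths, each containing a point with $L\circ G^K\ge H$ and a point with $L\circ G^K\le H/(2d)$.*

### B.3 From crossings to minimizers

**Lemma 5.** *Let $Q\subset\mathbb R^d$ be a closed cube. For each $i\le d$, let $A_i,B_i\subset Q$ be disjoint closed sets. Suppose that every path in $Q$ from the lower to the upper face in direction $i$ makes $q\ge6$ successive visits to $B_i,A_i,B_i,\dots$. Then $Q$ contains at least $(q/2-2)^d$ disjoint open sets, each meeting $\bigcap_iA_i$ and having boundary in $\bigcup_iB_i$.*

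*Proof.* Fix $i$ and work in the relative topology of $Q$. Let $U_j$ be the set of points reachable from the lower face by a path that does not make $j$ such visits. These sets increase with $j$. For $2\le j\le q$, the set $U_j$ contains the lower face and misses the upper face.

The $j$-th visit is to $B_i$ for odd $j$ and to $A_i$ for even $j$. Appending a segment that avoids this set cannot supply that visit. Hence $\partial U_j\subset B_i$ for odd $j$, and $\partial U_j\subset A_i$ for even $j$. Consecutive boundaries are disjoint, so $\overline{U_j}\subset\operatorname{int}U_{j+1}$.

For even $j$ with $4\le j\le q-1$, put $O^i_j=\operatorname{int}U_{j+1}\setminus\overline{U_{j-1}}$. There are at least $q/2-2$ such sets. They are disjoint, avoid both faces, and have boundary in $B_i$. Moreover $\partial U_j\subset O_j^i\cap A_i$.

The function $\operatorname{dist}(\cdot,U_j)-\operatorname{dist}(\cdot,Q\setminus U_j)$ is nonpositive on the lower face, nonnegative on the upper face, and zero exactly on $\partial U_j$. Choose one index $j_i$ in each direction. By the Poincaré–Miranda theorem, the $d$ corresponding functions have a common zero. The sets $\bigcap_iO^i_{j_i}$ therefore have the required properties. ∎

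*Proof of Theorem 2(a).* Distribute the $d$ ordered pairs $(i,i+1)$, taken modulo $d$, among the tasks so that the pairs within one task are disjoint. Two tasks suffice for even $d$, and three for odd $d$. Let $L_m=V_m$ be the sum of $L(\theta_i,\theta_{i+1})$ over the pairs of task $m$, an empty sum being zero. Each task satisfies Assumption 1 and the hypothesis of Lemma 1, and
$$MF_K(\theta)=\sum_{i=1}^d(L\circ G^K)(\theta_i,\theta_{i+1}).$$

Let $Q=[0,\rho\lambda^{-n}]^d$. Let $A_i$ be the subset where the $i$-th term is at most $H/(2d)$, and $B_i$ the subset where it is at least $H$. A path across $Q$ in direction $i$ projects to a crossing of $R_0$. By (∗), Lemma 5 applies with $q=\nu_n^J$.

We have $MF_K\le H/2$ on $\bigcap A_i$ and $MF_K\ge H$ on $\bigcup B_i$. With $\delta=H/(2M)$, (N2) gives
$$N_\delta(F_K)\ge(\nu_n^J/2-2)^d\ge\lambda^{\frac dr\frac J{J+1}K-o(K)}.$$
Take $J$ large and $u$ close to $\ell$. ∎

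### B.4 Proof of Theorem 2(b)

Choose a smooth even $f\ge0$, constant far away, with $\sup|f''|<\ell$ and the following properties:

- $f=H-\frac u2t^2$ near 0;
- $f'<0$ and $f''<1/\beta$ on $(0,t_*)$, with $f(t_*)=0$;
- $f>0$ and $f'(t)=t/\beta$ on a compact interval $I\subset(t_*,1)$.

The last property is attainable because $\ell>1/\beta$. Beyond $t_*$, the derivative $f'$ can rise faster than the line $t/\beta$ until it joins it. A rescaling $R^2f(\cdot/R)$ then places $I$ in $(0,1)$.

For each $n\ge n_0$, add $\lambda^{n/r-o(n)}$ bumps $-a_n(t-t_i)\chi((t-t_i)/\eta_n)$, supported in disjoint subintervals of $I$ as before. Keep the name $f$, and let $g$ be its gradient step.

For a bump of generation $K$, we have $g(t_i\pm\eta_K)=0$ and $g(t_i)=\beta a_K$. The map $g$ is increasing on $[0,t_*]$, equals $\lambda t$ near 0, and drives $(0,t_*]$ to $t_*$. Since $a_K\lambda^K\to\infty$, the function $f\circ g^K$ is $o(1)$ at $t_i$. It equals $H$ at $t_i\pm\eta_K$.

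Give every task the loss $\sum_jf(\theta_j)$, and apply (N2) to products of the intervals $(t_i-\eta_K,t_i+\eta_K)$. This gives $N_{H/2}(F_K)\ge\lambda^{dK/r-o(K)}$. Take $u$ close to $\ell$. ∎

### B.5 Discussion: infinitely differentiable losses

Replace $\eta_n$ by $e^{-n/\log n}$ and keep $a_n$. The $j$-th derivatives of the bumps are $O(a_n\eta_n^{1-j})$, which tends to zero for every $j$. The losses are then $C^\infty$, and the iterates are bounded. The same proofs give $N_\delta(F_K)\ge e^{cK/\log K}$, which exceeds the bound in Theorem 3(a).

## C Proof of Theorem 3

We use the notation of Appendix A. Let the closed ball $\mathcal B\subset\mathbb R^{\bar d}$ contain all iterates. The map $\mathbf G$ extends holomorphically, with bounded second derivatives, to a complex neighborhood of $\mathcal B$.

A *chart of duration $\tau$* is a pair $(X,Y)$ of holomorphic maps on $\{\xi\in\mathbb C^{\bar d}:|\xi|<2\}$. Each is real at real points and takes values in a ball of radius 1, and $Y=\mathbf G^\tau\circ X$ on the real unit ball. The chart *captures* an orbit segment of $\tau$ steps if the segment starts at $X(\xi)$ for some real $\xi$ with $|\xi|\le1$. Finitely many charts, with $X$ affine, capture all single steps starting in $\mathcal B$.

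### C.1 Counting with charts

**Lemma 6.** *Suppose every orbit $x_0(\theta),\dots,x_K(\theta)$ with $\theta\in\Theta$ is a concatenation of at most $J\le K$ segments, each captured by one of $W$ given charts. Then $N_\delta(F_K)\le(WK)^{CJ}$, with $C$ independent of $W,J,K$.*

*Proof.* Choose $\delta'$ so that changing $x_K$ by $6\delta'$ changes $F_K$ by less than $\delta$. Choose $D=O(K)$ so that $\gamma=2^{-D}$ satisfies $5K\Lambda^K\gamma\le\delta'$. By Cauchy's estimate on complex lines, the Taylor polynomials $\tilde X,\tilde Y$ of degree $D$ approximate $X,Y$ within $\gamma$ on the unit ball.

Fix a sequence of $j\le J$ charts with total duration $K$, and a point $y$ in a finite $\delta'$-net of $\mathcal B$. Let $E$ be the set of real $(\theta,\xi_1,\dots,\xi_j)$ with $\theta\in\Theta$, $|\xi_i|\le1$, and
$$|x_0(\theta)-\tilde X_1(\xi_1)|\le\gamma,\qquad |\tilde Y_i(\xi_i)-\tilde X_{i+1}(\xi_{i+1})|\le2\gamma\ \ (i<j),\qquad |\tilde Y_j(\xi_j)-y|\le2\delta'.$$
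The projections of these sets cover $\Theta$.

Conversely, a point of $E$ describes exact orbit segments joined with at most $K$ jumps, each of size at most $4\gamma$. Since $\mathbf G$ is $\Lambda$-Lipschitz, $|x_K(\theta)-y|\le3\delta'$. So $F_K$ oscillates by less than $\delta$ on the projection of $E$.

By Milnor (1964, Theorem 3), a subset of $\mathbb R^N$ defined by non-strict polynomial inequalities whose degrees sum to $T$ has at most $(T+2)^N$ components. These components are semialgebraic, hence path-connected. Here $N\le d+J\bar d$ and $T=O(JK)$, and there are $O(JW^J)$ sets $E$. Apply (N1) to the projections of their components. ∎

### C.2 One chart for a long segment

For $p\in\mathcal B$, the matrix $A=D\mathbf G(p)$ is symmetric, with spectrum in $(-1,\Lambda]$. Let $P_-$ project onto the eigenspaces with eigenvalue at most 1, and let $P_+=I-P_-$. Define
$$\Gamma(p,\tau)=\sum_{j=0}^{\tau-1}\|A^jP_-\|+\sum_{j=1}^{\tau}\|A^{-j}P_+\|\le2\tau,$$
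where negative powers are taken on the range of $P_+$. The next lemma uses the boundary-value method of Shilnikov (1967).

**Lemma 7.** *There is $c_0>0$ such that, whenever $(1+\Gamma(p,\tau))\rho\le c_0$, one chart captures all orbit segments of $\tau$ steps that stay within distance $\rho$ of $p$.*

*Proof.* We may assume that such a segment $(\bar x_k)$ exists. Put $E_k(v)=\mathbf G(\bar x_k+v)-\mathbf G(\bar x_k)-Av$. This map vanishes at 0 and is $C\rho$-Lipschitz on the complex ball $|v|\le16\rho$.

The recursion $v_{k+1}=Av_k+E_k(v_k)$, with boundary condition $P_-v_0+P_+v_\tau=\zeta$, is equivalent to
$$v_k=A^kP_-\zeta+A^{k-\tau}P_+\zeta+\sum_{j<k}A^{k-1-j}P_-E_j(v_j)-\sum_{j=k}^{\tau-1}A^{k-1-j}P_+E_j(v_j).$$
The first two terms together have norm at most $|\zeta|$. For small $c_0$ and complex $|\zeta|\le8\rho$, the right side is therefore a $\frac12$-contraction of $\{\max_k|v_k|\le16\rho\}$. Its fixed point is holomorphic in $\zeta$ and real for real $\zeta$.

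Any other segment within $\rho$ of $p$ has $|v_k|\le2\rho$. By uniqueness, it is the fixed point for some real $|\zeta|\le4\rho$. Take $\zeta=4\rho\xi$, $X=\bar x_0+v_0$ and $Y=\bar x_\tau+v_\tau$, with $16c_0\le1$. ∎

### C.3 Cutting the orbits

*Proof of (b).* The function $\mathbf L$ has finitely many stationary points $p$ in $\mathcal B$. At each of them, no eigenvalue of $A$ has modulus 1, so $\Gamma(p,\tau)$ is bounded in $\tau$. Choose $\rho$ so small that Lemma 7 applies at these points for every $\tau$, and that no single step passes between two of their $\rho$-balls.

On the rest of $\mathcal B$, we have $|\nabla\mathbf L|\ge c$. By (1), each orbit has $O(1)$ iterates there. The orbit thus consists of $O(1)$ single steps and $O(1)$ runs, each run inside one ball. Lemma 6 applies with $J=O(1)$ and $W=O(K)$. ∎

*Proof of (a).* We first bound the orbit lengths uniformly, by Łojasiewicz's argument (see Absil et al., 2005). His gradient inequality and compactness give a finite set $Z$ of critical values and $\vartheta\in[\frac12,1)$ such that
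$$|\nabla\mathbf L|\ge c\operatorname{dist}(\mathbf L,Z)^\vartheta\quad\text{on }\mathcal B.$$
For $t$ between $\mathbf L(x_{k+1})$ and $\mathbf L(x_k)$, this and (1) give $\operatorname{dist}(t,Z)\le Cs_k^{1/\vartheta}+Cs_k^2\le Cs_k^{1/\vartheta}$. Using (1) again,
$$s_k\le C\int_{\mathbf L(x_{k+1})}^{\mathbf L(x_k)}\operatorname{dist}(t,Z)^{-\vartheta}\,dt.$$
The integrand is locally integrable, so $\sum_ks_k\le C$.

Let $\tau_0=\lceil\sqrt K\rceil$ and $\rho=c_0/(3\tau_0)$. Mark every $\tau_0$-th step. Also mark every step in which the accumulated length reaches a new multiple of $\rho/2$. There are $O(\sqrt K)$ marked steps.

Each run of unmarked steps has at most $\tau_0$ steps and length at most $\rho/2$. It stays within $\rho$ of a point in a $\rho/2$-net of $\mathcal B$, so Lemma 7 captures it. Lemma 6 now applies with $J=O(\sqrt K)$ and $W=K^{O(1)}$. ∎

## D Analysis of Sharp-MAML

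### D.1 Proof of Theorem 4(a)

The functions $F_K$ are uniformly bounded and $A$-Lipschitz on $\mathbb R^d$, with $A=C\Lambda^K$. Split a $\delta$-separated set for $F_K^{\rm up}$ into $O(1)$ groups, each with values in an interval $[t-\delta,t-\delta/2]$. Consider a group $\{\theta_i\}$ with at least two points. Put
$$Z=\{F_K\ge t\}\subset\mathbb R^d,\qquad h=\delta/(2A),\qquad R=\alpha+h.$$
Every path in $\Theta$ between two points of the group comes within distance $\alpha$ of $Z$. The Lipschitz bound gives $\operatorname{dist}(\theta_i,Z)\ge R$.

Move each $\theta_i$ straight toward another point of the group, and stop at the first point $y_i$ at distance $R$ from $Z$. For $i\neq j$, the segment $[y_i,y_j]$ must still come within $\alpha$ of some $z\in Z$. Both of its endpoints are at least $R$ from $z$, so
$$|y_i-y_j|\ge2\sqrt{R^2-\alpha^2}\ge\sqrt{8\alpha h}.$$

Choose unit vectors $n_i$ with $y_i+Rn_i\in Z$. From $|y_j-y_i-Rn_i|\ge R$ we get
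$$\langle y_j-y_i,n_i\rangle\le|y_j-y_i|^2/(2\alpha).$$
Split the group into $O(1)$ classes. Within a class, the $y_i$ are at most $\alpha/2$ apart, and the $n_i$ are within $1/4$ of one unit vector $e$. The last inequality, used in both orders, gives $|\langle y_j-y_i,e\rangle|\le|y_j-y_i|/2$.

The projections of a class onto $e^\perp$ are therefore at least $\sqrt{6\alpha h}$ apart. They lie in a bounded subset of a $(d-1)$-dimensional space, so their number is at most $C(1+h^{-(d-1)/2})\le C\Lambda^{(d-1)K/2}$. ∎

### D.2 Proof of Theorem 4(b)

Use the notation of Appendix B with $r=2$, so that $a_n=\eta_n^2$. Write points as $(x,y)\in\mathbb R^{d-1}\times\mathbb R$, with coordinates translated so that $\Theta$ is centered at $(0,\alpha)$.

**The loss.** Choose a smooth $f:\mathbb R\to[0,H]$ with bounded derivatives, symmetric about $\alpha$, such that $-u\le f''\le s$. Require that its only stationary points be $0$, $\alpha$ and $2\alpha$, that $f(\alpha)=0$, and that $f=H-\frac u2y^2$ near 0. Such an $f$ exists for small $H>0$. Its gradient step $g$ is increasing, equals $\lambda y$ near 0, and satisfies $y<g(y)<\alpha$ on $(0,\alpha)$.

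Let $f_0(x)=s(1-e^{-|x|^2/2})$. Its gradient step decreases $|x|$ and drives bounded sets uniformly to 0. Choose a small closed cube $X\subset(0,1)^{d-1}$ whose image lies in $\{|x|<\min_X|x|\}$.

Inside $X$, take disjoint cubes $X_n$ of side $c/n^2$. In $X_n$, take $\lambda^{(d-1)n/2-o(n)}$ disjoint closed balls of radius $\eta_n$. For each center $z$, add to $f_0(x)+f(y)$ the bump
$$-a_n\,y\,\chi(|x-z|/\eta_n)\,\chi(y/\eta_n).$$
Call the result $L$.

For large $n_0$, this loss satisfies Assumption 1 and the hypothesis of Lemma 1. On the supports of the bumps, $\nabla_xL\ne0$. Hence $(0,\alpha)$ is the only local minimizer of $L$, and $F_K$ has exactly one by Lemma 1.

Every orbit has $x\in X$ at most once. If $0\le y\le\alpha$ at that time, the next value of $y$ lies in $[y,\alpha]$. Indeed, a bump of generation $n$ does not push downward when $y\le\eta_n/2$. For larger $y$, its effect is $O(\eta_n^2)$, which is less than $(\lambda-1)y$. At all other times, $y$ is updated by $g$.

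**Low points.** Fix a center $z$ of generation $K$, and put $\eta=\eta_K$ and
$$h=\eta^2\min\{1/(16\alpha),\ \beta/(\lambda+1)\}.$$
Points in the ball of radius $\alpha$ about $(z,\alpha-h)$ satisfy
$$-h\le y\le2\alpha-h,\qquad |x-z|^2\le2\alpha(y+h).$$
If $y<h$, then both cutoffs equal 1 for large $K$, so the next value is $\lambda y+\beta\eta^2\ge h$. Hence every point of the ball with $y\le\alpha$ has $y_1\in[h,\alpha]$, and then $y_K\in[g^{K-2}(h),\alpha]$.

Since $h\lambda^K\to\infty$, we have $g^{K-2}(h)\to\alpha$. Points with $y\ge\alpha$ meet no bump and behave symmetrically. Also $x_K\to0$ uniformly. Thus $F_K^{\rm up}(z,\alpha-h)=o(1)$, uniformly in $z$.

**Barriers.** Let $b=\min\{\alpha,1\}/2$, and consider the cylinder $\{|x-z|<\eta,\ |y-\alpha|<b\}\subset\Theta$. At each boundary point, the perturbation ball contains a point with $F_K\ge H$:

- On the side, it contains $(x,0)$ or $(x,2\alpha)$. The bumps and their gradients vanish there, and $y$ stays fixed along the orbit.
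- On the top, it contains $(x,2\alpha)$.
- On the bottom, it contains the segment from $(x,-b)$ to $(x,b)$. Along this segment $y_1$ changes sign, so some point has $y_k=0$ for all $k\ge1$.

The cylinders are disjoint. By (N2), $N_{H/2}(F_K^{\rm up})\ge\lambda^{(d-1)K/2-o(K)}$. Take $u$ close to $\ell$. ∎

### D.3 Proof of Theorem 5

Put $\varphi(t)=\ell te^{-t^2/(2\sigma^2)}$. Choose $\sigma<\alpha$ so small that $t_0=\beta\varphi(\alpha)<1$. For every $x$, including $x=0$,
$$|S(x)|=T(|x|),\qquad T(t)=|t-\beta\varphi(t+\alpha)|.$$
Hence $F_K^{\rm low}$ is radial and continuous.

On $[\alpha,\infty)$ we have $\varphi>0$ and $\varphi'<0$. So $T$ maps $[0,t_0]$ into itself, is piecewise monotone, and has slopes of modulus at least some $\lambda_0>1$. The total variation of $T^k$ is therefore at least $t_0\lambda_0^k$.

We use two results of Misiurewicz and Szlenk (1980) for continuous piecewise monotone interval maps. First, the topological entropy equals $\max\{0,\lim_k\frac1k\log\operatorname{Var}T^k\}$. Second, if the entropy is positive, there are $b\ge1$ and a nondegenerate closed interval $I$ containing two closed subintervals with disjoint interiors, each mapped onto $I$ by $T^b$.

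Write $K=kb+j$ with $0\le j<b$. There are then $2^k$ intervals with disjoint interiors, each mapped by $T^K$ onto $T^j(I)$. The $b$ intervals $T^j(I)$ are nondegenerate, and $L$ increases strictly with the radius. Hence $F_K^{\rm low}$ has the same range on each of the $2^k$ intervals of radii. This range has length at least some $\delta>0$ independent of $K$.

Choose a minimizing radius in every second interval, and a point of $\Theta$ with that radius. A path between two chosen points passes through all radii of an interval between them, so it rises by at least $\delta$. Thus $N_\delta(F_K^{\rm low})\ge2^{\lfloor K/b\rfloor-1}$. ∎
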